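# The Price of Not Splitting the Data: Minimax Limits of Simultaneous LOCO Inference via Minipatch Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained minipatch ensemble yields a leave-one-covariate-out (LOCO) importance estimate for every group of features, with no refitting and no held-out data. Existing guarantees concern groups named in advance. We determine how well all groups of at most $k$ features can be assessed at once, as is needed when a group is chosen after seeing the estimates. Suppose each minipatch contains $n$ of $N$ observations and $m$ of $M$ features, and let $\kappa=km/M\ge 1/2$. With data splitting, the uniform error is of order $\sqrt{\kappa/N}$, however many groups there are. Without it, the minimax error over Lipschitz error functions and base learners is larger by the factor
$$1+\min\left\{\sqrt{\frac{n/N}{m/M}},\ \Big(\frac n\kappa\Big)^{1/4}\right\},$$
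up to logarithms. The lower bound holds for every estimator, and the LOCO-MP estimator of Gan, Zheng and Allen attains it. Avoiding a split is therefore nearly free when observations are subsampled at least as aggressively as features, and can otherwise slow the rate from $N^{-1/2}$ to $N^{-1/4}$. Quadratic error functions pay no price. For the absolute error and the hinge loss, an explicit example shows that LOCO-MP pays a factor of order at least $n^{1/10}$.

## 1 Introduction

Feature importance scores are often used to decide which inputs a deployed model can do without. Think of a clinic that predicts risk from thousands of assays and hopes to stop ordering many of them. The analyst will try many groups of assays and report the one whose removal looks least harmful. An error bar for a prespecified group says little about a group found this way, and the selection bias can be severe (Ambroise and McLachlan, 2002). The analyst needs a guarantee for all candidate groups at once.

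LOCO importance measures the loss in predictive accuracy when features are withheld from training. The original approach estimates it on held-out data (Lei et al., 2018). Gan, Zheng and Allen (2022) showed that no data need be held out if the predictor is a minipatch ensemble, that is, an average of models fitted to random subsets of both observations and features. Their method, LOCO-MP, behaves for a fixed feature as though a fresh test set of size $N$ were available. They leave multiplicity and selective inference as open questions.

Later work applies LOCO-MP to fixed interactions and feature sets (Little et al., 2025; Zhao and Williamson, 2026) and uses its scores to select features (Liu and Zheng, 2026). Cheng and Zheng (2026) prove pointwise coverage under squared error after one particular adaptive reweighting of the features. These results do not say whether the analogy with a test set survives an unrestricted search over groups.

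The nearest uniform bounds come from learning theory. Masegosa et al. (2020) use out-of-bag data to control all reweightings of an ensemble, for a loss that is quadratic in the weights. Foster et al. (2019) allow Lipschitz losses, but they reweight bags rather than features, and their bound contains a term of order $\sqrt{(n\log N)/N}$. On the negative side, Nachum et al. (2025) give lower bounds for cross-validation estimates of a single risk. Elder (2016) and Gastpar et al. (2024) use finite fields to build data-dependent quantities that cannot be estimated. Such quantities are highly unstable, whereas subsampled ensembles are always stable (Soloff et al., 2024).

**Contribution and Organization.** Section 2 sets up the problem. Section 3 gives our main result: a lower bound for every estimator, and a guarantee for LOCO-MP that matches it up to logarithms in all five parameters $N,n,M,m,k$. Together they show that LOCO-MP essentially cannot be improved, and yet that it can be polynomially less accurate than data splitting. To our knowledge, neither bound was known. Section 4 exhibits the phenomenon with scalar predictions and standard error functions, and Section 5 states what remains open. All proofs are in the Appendix.

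## 2 Group LOCO Inference via Minipatch Ensembles

**Background: minipatch learning.** We observe i.i.d. pairs $Z_i=(X_i,Y_i)\in\mathbb R^M\times\mathbb R$, $i\in[N]$, with law $P$. A minipatch consists of $I\subset[N]$ of size $n$ and $F\subset[M]$ of size $m$. A base learner trained on it gives a predictor $\mu_{I,F}(x)\in\mathbb R^d$ that uses only $x_F$.

For $A\subset[N]$, let $\mu_{A,F}$ be the average of $\mu_{I,F}$ over $I\subset A$. For a group $G\subset[M]$, let $\mu_A^G$ be the average of $\mu_{A,F}$ over all $F$ disjoint from $G$. The deployed model is $\mu_{[N]}^\emptyset$. We use complete averages throughout, so there is no Monte Carlo error.

**Background: LOCO-MP and LOCO-Split.** For $z=(x,y)$, put
$$h_A^G(z)=\mathrm{Error}\big(y,\mu_A^G(x)\big)-\mathrm{Error}\big(y,\mu_A^\emptyset(x)\big).$$
Write $Ph$ for the mean of $h$ at a fresh point, given the data, and $P_{A^c}h$ for its average over the observations outside $A$. The importance of $G$ and its LOCO-MP estimate are
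$$\Delta_G=Ph_{[N]}^G,\qquad \bar\Delta_G=\frac1N\sum_{i=1}^N h^G_{[N]\setminus\{i\}}(Z_i).$$
LOCO-Split instead trains on $A$ and estimates $Ph_A^G$ by $P_{A^c}h_A^G$. Its target describes the model trained on $A$ only.

### 2.1 Uniform Error and Post-selection Inference

We judge an estimator $\hat\Delta=(\hat\Delta_G)$ by
$$\mathcal E(\hat\Delta)=\max_{|G|\le k}|\hat\Delta_G-\Delta_G|.$$
As in simultaneous post-selection inference (Berk et al., 2013), a bound on $\mathcal E$ protects against every rule for choosing $G$. If $\mathbb E\,\mathcal E(\hat\Delta)\le r$, then the intervals $\hat\Delta_G\pm r/\alpha$ have simultaneous coverage at least $1-\alpha$.

## 3 Accuracy of Simultaneous LOCO Inference

**Notation.** The letters $c,C$ denote positive universal constants. Let
$$\kappa=\frac{km}{M},\qquad \omega=\min\{\kappa,\sqrt\kappa\},\qquad \bar\omega=\omega\sqrt{\log(e+1/\kappa)},\qquad \Lambda=\log N\sqrt{\log(eM/k)}.$$
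Here $\kappa$ is the expected number of features that a minipatch shares with a group of size $k$. For $\kappa\ge1/2$, both $\omega$ and $\bar\omega$ are of order $\sqrt\kappa$.

**Assumption 1 (Lipschitz error).** For every $y$, the map $\mathrm{Error}(y,\cdot)$ is $L$-Lipschitz on Euclidean $\mathbb R^d$.

**Assumption 2 (Prediction envelope).** For a fresh point $X$, we have $\mathbb E\max_F\|\mu_{I,F}(X)\|_2^2\le B^2$.

Assumption 1 is that of Gan et al. (2022). Assumption 2 is a version of their second-moment condition with a maximum over $F$, and it holds for every bounded base learner. We assume nothing about stability.

**Assumption 3 (Sizes).** $N\ge8$, $n\le N/2$, $1\le k\le M/2$, $k+m\le 3M/4$, and $\kappa\le N$.

### 3.1 The Data Splitting Benchmark

**Proposition 1 (Uniform accuracy on a test set).** *Under Assumptions 1–3, for any fixed $A$ with $|A|\ge n$ and $b=N-|A|\ge1$,*
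$$\mathbb E\max_{|G|\le k}\big|(P_{A^c}-P)h_A^G\big|\le \frac{CLB\,\bar\omega}{\sqrt b}.$$

This adapts standard complexity bounds for mixtures (Kakade et al., 2008). The number of groups does not appear, because deleting a group only reweights the minipatches. Holding out a quarter of the data thus gives error $\bar\omega/\sqrt N$.

### 3.2 A Lower Bound for Every Estimator

**Theorem 1 (Minimax lower bound).** *Let Assumption 3 hold, and put*
$$\rho=\min\left\{\frac{\sqrt{nk}}N,\ \Big(\frac{\omega\sqrt n}{N}\Big)^{1/2},\ \omega\right\}.$$
*There are an error function, a base learner and a finite family of distributions, satisfying Assumptions 1–2, such that every possibly randomized estimator obeys*
$$\mathbb P\left(\mathcal E(\hat\Delta)\ge cLB\Big(\frac{\omega}{\sqrt N}+\rho\Big)\right)\ge\frac18$$
*for some member of the family. If $\min\{k,\omega N/\sqrt n\}\le n$, the base predictions can be taken to have norm at most $B$ surely.*

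The estimator may know the base learner, the error function and the family, and may refit as often as it likes. The theorem also limits confidence intervals. Applied to their midpoints, it shows that any 90% simultaneous band must, with probability at least $1/40$, contain an interval at least this wide.

The proof divides the population into $J$ blocks. Stability permits the ensemble to hide, in each block, one bit that affects the block's risk by about $\sqrt{nJ}/N$ and that the data do not reveal. For a fixed group, these effects cancel down to $\sqrt n/N$. However, as long as $J\le k$, some group shifts the predictions by about $\omega/\sqrt J$ in directions correlated with the hidden bits. Balancing the two scales gives $\rho$.

### 3.3 A Matching Guarantee for LOCO-MP

**Theorem 2 (Uniform accuracy of LOCO-MP).** *Under Assumptions 1–3,*
$$\mathbb E\,\mathcal E(\bar\Delta)\le CLB\left(\frac{\bar\omega}{\sqrt N}+\min\left\{\frac{\Lambda\sqrt{nk}}N,\ \Big(\frac{\bar\omega\sqrt n}{N}\Big)^{1/2},\ \omega\right\}\right).$$

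Let $\mathcal R=\sup\inf_{\hat\Delta}\sup_P\mathbb E\,\mathcal E(\hat\Delta)$, where the outer supremum is over error functions and base learners, and both suprema are subject to Assumptions 1–2. Substituting $\kappa=km/M$ in Theorems 1 and 2 gives the following.

**Corollary 1 (The price of not splitting).** *Let Assumption 3 hold with $\kappa\ge1/2$, and put*
$$\Gamma=1+\min\left\{\sqrt{\frac{n/N}{m/M}},\ \Big(\frac n\kappa\Big)^{1/4}\right\}.$$
*Then*
$$c\,LB\,\Gamma\sqrt{\kappa/N}\ \le\ \mathcal R\ \le\ C\Lambda\, LB\,\Gamma\sqrt{\kappa/N}.$$
*The factor $\Lambda$ can be dropped if the second entry of the minimum is the smaller one, or if $n/N\le m/(M\Lambda^2)$.*

For example, take $m$ fixed, $k=M/2\ge\sqrt N$ and $n=N/2$. Then $\mathcal R$ is of exact order $N^{-1/4}$, even for bounded base learners, while LOCO-Split estimates all of its targets at rate $N^{-1/2}$.

**Remark 1 (The price comes from searching).** The proof of Theorem 2 applies to any subfamily $\mathcal G$ of groups, with $\log(2|\mathcal G|)$ in place of $k\log(eM/k)$. For a single group, the extra term is therefore at most of order $\sqrt n\log N/N$.

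**Remark 2 (Shape of the minipatch).** Gan et al. (2022) experiment with two shapes. For $(m,n)=(M/2,N^{0.8})$, the factor $\Gamma$ is bounded. For $(m,n)=(\sqrt M,\sqrt N)$ and $k=\sqrt M$, it equals $1+\min\{(M/N)^{1/4},N^{1/8}\}$, so a price appears once features outnumber observations.

### 3.4 Quadratic Error Functions

**Theorem 3 (No price for quadratic errors).** *Let $\mathrm{Error}(y,v)=\Phi(y,v,v)$, where $\Phi$ is affine in each of its last two arguments. Suppose that for all $I,I'$ and a fresh point $(X,Y)$,*
$$\mathbb E\max_{F,F'}\Phi\big(Y,\mu_{I,F}(X),\mu_{I',F'}(X)\big)^2\le B_\Phi^2.$$
*Then, under Assumption 3, $\mathbb E\,\mathcal E(\bar\Delta)\le CB_\Phi\,\bar\omega/\sqrt N$.*

This covers the squared error, the Brier score, and one minus the predicted probability of the true class. The proof adapts the pairwise out-of-bag argument of Masegosa et al. (2020). The term $\omega/\sqrt N$ is unavoidable both here and for LOCO-Split, since we prove that part of Theorem 1 with an affine error and a learner that ignores its training data.

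**Remark 3 (Practical recommendation).** An analyst who intends to search over groups should use a quadratic error, or keep $n/N$ well below $m/M$, or hold out data.

## 4 Case Study: Absolute Error and Hinge Loss

Theorem 1 uses high-dimensional predictions and a specially built error function. We now show that LOCO-MP pays a polynomial price with scalar predictions and ordinary error functions.

Each observation falls in a uniformly random cell $j\in[J]$. Every feature equals $j$ or $-j$, according to a fixed table of signs, so any minipatch can read the cell. The response is a fair sign independent of the features. Let $j_i$ be the cell of observation $i$. At a point $x$ in cell $j$, the base learner adds a histogram estimate to a vote of its features:
$$\mu_{I,F}(x)=1+\sqrt{\frac Jn}\sum_{i\in I:\,j_i=j}Y_i+\frac am\sum_{l\in F}\operatorname{sign}(x_l),\qquad 0<a\le1.\tag{1}$$
Assumption 2 holds with $B=3$. The learner is also stable: replacing one training point changes its prediction by $2/n$ in mean square.

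**Theorem 4 (Scalar examples).** *Fix $m$. Let $M=2k\ge2N$, and let $n\to\infty$ with $n\le N/2$. In each case below, one can choose $J$, $a$ and the table of signs so that the stated bound holds with probability tending to one.*

*(a) For the absolute error or the hinge loss, $\mathcal E(\bar\Delta)\ge c\,n^{1/10}/\sqrt N$.*

*(b) For a suitable piecewise linear 1-Lipschitz error depending on $(N,n)$, $\mathcal E(\bar\Delta)\ge c\,n^{1/4}/\sqrt N$.*

Here $\kappa=m/2$ is fixed, so a test set supports simultaneous intervals of width $O(N^{-1/2})$. By part (a), every band of that width around the LOCO-MP estimates has simultaneous coverage tending to zero. This happens however slowly $n$ grows, and so also in the regime $n=o(\sqrt N)$ that Gan et al. (2022) propose for arbitrary base learners. Their pointwise theorems are not contradicted. Part (b) shows that the exponent in Theorem 2 is sharp already for $d=1$.

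## 5 Discussion

We have determined, up to logarithms, how accurately the group importances of a fully trained minipatch ensemble can be estimated at once. LOCO-MP is nearly minimax. Whether it can stand in for a test set depends on the ratio of the two subsampling rates and on the error function.

Three gaps remain. First, we do not know whether the logarithmic factors are needed. Second, for the absolute error with $\kappa$ fixed and many features, we place the worst-case price of LOCO-MP only between $n^{1/10}$ and $n^{1/4}$. Our results do not exclude a different estimator that pays nothing for that particular error. Third, we have not studied how many random minipatches are needed to approximate the complete averages uniformly over groups.

## Appendix: Proofs

Throughout, the $\epsilon$'s are independent fair signs, $\mathrm{clip}_u(t)=\max\{-u,\min\{t,u\}\}$, and $\pi$ is the uniform law of $F$. We use two published inequalities.

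- **Vector contraction** (Maurer, 2016). If $\psi_i:\mathbb R^d\to\mathbb R$ are $L$-Lipschitz and $v=(v_i)$ ranges over a finite set, then $\mathbb E\max_v\sum_i\epsilon_i\psi_i(v_i)\le\sqrt2L\,\mathbb E\max_v\sum_{i,r}\epsilon_{ir}v_{ir}$.
- **Khintchine–Kahane** (Latała and Oleszkiewicz, 1994). In any normed space, $\mathbb E\|\sum_e\epsilon_ex_e\|^2\le2(\mathbb E\|\sum_e\epsilon_ex_e\|)^2$.

In particular, $\beta_J:=J^{-1}\mathbb E|\epsilon_1+\dots+\epsilon_J|$ lies between $(2J)^{-1/2}$ and $J^{-1/2}$.

### A.1 Proof of Proposition 1

Let $p_G=\pi(F\cap G=\emptyset)$. For $|G|\le k$, a union bound gives $1-p_G\le\min\{1,\kappa\}$. Moreover,
$$p_G\ge\Big(1-\frac k{M-m}\Big)^m\ge \exp\Big(-\frac{km}{M-m-k}\Big)\ge e^{-4\kappa}.$$
Put $q_G(F)=\mathbb I(F\cap G=\emptyset)/p_G-1$. Then
$$\mu_A^G-\mu_A^\emptyset=\mathbb E_\pi[q_G(F)\mu_{A,F}],\qquad |q_G|\le e^{4\kappa},\qquad \mathbb E_\pi|q_G|\le2\min\{1,\kappa\}.\tag{2}$$

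**Lemma 1.** *Let $\pi'$ be a probability on a finite set, and let random variables indexed by that set satisfy $\mathbb P(|W_f|>t)\le2e^{-t^2/(2\nu^2)}$ for all $t>0$. Then $\mathbb E\sup_q|\mathbb E_{\pi'}[qW]|\le C\nu\bar\omega$, where the supremum is over all $q$ with $|q|\le e^{8\kappa}$ and $\mathbb E_{\pi'}|q|\le4\min\{1,\kappa\}$.*

*Proof.* We have $|qW|\le t|q|+e^{8\kappa}(|W|-t)_+$ and $\mathbb E(|W_f|-t)_+\le3\nu e^{-t^2/(2\nu^2)}$. The choice $t^2=2\nu^2\{8\kappa+\log(e+1/\kappa)\}$ gives the bound $\min\{1,\kappa\}(4t+3\nu)\le C\nu\bar\omega$. ∎

Condition on the observations in $A$. Since $h_A^\emptyset=0$, the maximum absolute deviation is at most the sum of the two one-sided maxima. By symmetrization, vector contraction and (2), each has expectation at most
$$\frac{2\sqrt2L}{b}\,\mathbb E\max_G\mathbb E_\pi[q_GW],\qquad W_F=\sum_{i\notin A}\sum_{r=1}^d\epsilon_{ir}[\mu_{A,F}(X_i)]_r.$$
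Given the data, Hoeffding's inequality shows that Lemma 1 applies with $\nu^2=\sum_{i\notin A}\max_F\|\mu_{A,F}(X_i)\|_2^2$. By Jensen's inequality and Assumption 2, $\mathbb E\nu\le B\sqrt b$. ∎

### A.2 Proof of Theorem 1

The first lemma shows that deleting a group can steer many predictions at once. For a function $\chi$ of $F$, write $\bar\chi(G)=\mathbb E_\pi[\chi(F)\mid F\cap G=\emptyset]$.

**Lemma 2.** *Let $J\le k$ and $u>0$, and let $(a_1,\dots,a_J)$ be an integrable random vector. There are deterministic functions $\chi_1,\dots,\chi_J$ of $F$, with values in $[-1,1]$ and $\bar\chi_j(\emptyset)=0$, such that*
$$\mathbb E\max_{|G|\le k}\sum_ja_j\,\mathrm{clip}_u\big(\bar\chi_j(G)\big)\ge c\min\Big\{1,u,\frac\omega{\sqrt J}\Big\}\sum_j\mathbb E|a_j|.$$

*Proof.* For $\xi\in\{\pm1\}^k$, assign weights $w_\xi(2l)=\xi_l$ and $w_\xi(2l-1)=-\xi_l$ for $l\le k$. Give the other features weight zero. With $\gamma=2\sqrt{1+\kappa}$, define
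$$\chi_\xi(F)=\mathrm{clip}_1\Big(\frac1{2\gamma}\sum_{l\in F}w_\xi(l)\Big),\qquad G_\tau=\{l:w_\tau(l)=-1\}\quad\text{for }\tau\in\{\pm1\}^k.$$
By symmetry, $\bar\chi_\xi(\emptyset)=0$. After $G_\tau$ is deleted, the survivor of pair $l$ has weight $\xi_l\tau_l$. Hence $\bar\chi_\xi(G_\tau)=\Psi(\langle\xi,\tau\rangle/k)$ for an odd function $\Psi$.

*Step 1: $\Psi(t)\ge c\min\{1,\omega t\}$ for attainable $t>0$.* Mark $kt$ survivors of weight $+1$, so that the unmarked survivors have balanced weights. Let $R$ be the number of marked features in $F$, and let $V$ be the total weight of its unmarked features.

Given $R$, the variable $V$ is symmetric, with second moment at most $mk/(M-k)\le2\kappa$. So $|V|\le\gamma$ with conditional probability at least $1/2$. Therefore
$$\Psi(t)=\mathbb E\Big[\mathrm{clip}_1\Big(\frac{R+V}{2\gamma}\Big)-\mathrm{clip}_1\Big(\frac V{2\gamma}\Big)\Big]\ge\frac{\mathbb E\min\{R,\gamma\}}{4\gamma}\ge\frac14\,\mathbb E\frac R{\gamma+R}.$$
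The hypergeometric variable $R$ has mean at least $\kappa t$ and variance at most its mean. By Cauchy–Schwarz,
$$\mathbb E\frac R{\gamma+R}\ge\frac{(\mathbb ER)^2}{\mathbb E[R(\gamma+R)]}\ge\frac{\kappa t}{\gamma+1+\kappa t}\ge c\min\{1,\omega t\}.$$

*Step 2: random weights.* Draw $\xi_1,\dots,\xi_J$ uniformly and independently of each other and of $(a_j)$. Set $\chi_j=\chi_{\xi_j}$. Condition on $(a_j)$, and write $a_j=\sigma_j|a_j|$ with $\sigma_j=\pm1$. Choose $\tau_l=\operatorname{sign}(\sum_j\sigma_j\xi_{jl})$, breaking ties by independent coins.

Then $T_j=\sigma_j\langle\xi_j,\tau\rangle/k$ is an average of $k$ independent signs with mean $\beta=\beta_J$, and $k\beta^2\ge1/2$. Cantelli's inequality gives $\mathbb P(T_j\ge\beta/2)\ge1/9$. For $t>0$,
$$\mathbb P(T_j=-t)=\Big(\frac{1-\beta}{1+\beta}\Big)^{kt}\mathbb P(T_j=t)\le e^{-2\beta kt}\,\mathbb P(T_j=t).$$
The function $\psi=\mathrm{clip}_u\circ\Psi$ is odd and is nonnegative for $t\ge0$. Pairing $t$ with $-t$ gives
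$$\mathbb E\psi(T_j)\ge\frac{1-e^{-1/2}}9\min_{t\ge\beta/2}\psi(t)\ge c\min\{1,u,\omega/\sqrt J\}.$$
At $G=G_\tau$, the sum in the lemma equals $\sum_j|a_j|\psi(T_j)$. The claim thus holds on average over $(\xi_j)$, and hence for some realization. ∎

The second lemma turns hidden signs into estimation error.

**Lemma 3.** *Let $(x_e)$ be finitely many fixed vectors in a normed space, and put $D=\mathbb E\|\sum_e\epsilon_ex_e\|$. Suppose $\Delta=K+\sum_{e\in U}\sigma_ex_e$, where $K$, $U$ and $\hat\Delta$ are measurable with respect to a $\sigma$-field $\mathcal F$. Suppose that, given $\mathcal F$, the $(\sigma_e)_{e\in U}$ are independent fair signs. If $\mathbb P(e\in U)$ is the same for all $e$ and is at least $0.9$, then $\mathbb P(\|\hat\Delta-\Delta\|\ge D/6)\ge1/8$.*

*Proof.* The variable $W=\|\sum_{e\in U}\sigma_ex_e\|$ has the law of $\|\sum_{e\in U}\epsilon_ex_e\|$ with $\epsilon$ independent of $U$. Jensen's inequality over $U$ gives $\mathbb EW\ge0.9D$. Jensen's inequality over the signs outside $U$ gives $\mathbb EW^2\le\mathbb E\|\sum_e\epsilon_ex_e\|^2\le2D^2$. By the Paley–Zygmund inequality,
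$$\mathbb P(W\ge D/6)\ge\mathbb P(W\ge\mathbb EW/5)\ge0.64\cdot0.81/2>1/4.$$
Reversing all the signs preserves both $W$ and their conditional law, and moves $\Delta$ by $2W$. For at least one of the two configurations, the error is at least $W$. ∎

We now give one construction for each term of the bound; the theorem follows by using the one with the larger term. It suffices to work with $L=1$ and $B=\sqrt3$, since predictions and errors can be rescaled. We draw $P$ from a finitely supported prior, include the estimator's random seed among the data, and apply Lemma 3 with the maximum norm over groups.

In both constructions an observation has a type $v$ in a finite set $\mathcal V$. Its $l$th feature is $l+\iota(v)$, where $\iota:\mathcal V\to[0,1)$ is injective. A base learner can therefore read both $F$ and the types from its input.

**The term $\omega/\sqrt N$.** Let $J=\lceil\kappa\rceil\le\min\{k,N\}$ and $Q=\lceil10N/J\rceil$. The type $(j,w)$ is uniform on $[J]\times[Q]$, and $Y=\sigma_{jw}$. Under the prior, the $\sigma_{jw}$ are independent fair signs.

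The learner predicts $-\chi_j(F)$. We use the absolute error, which here equals $1-y\hat y$. Thus
$$\Delta_G=\frac1{JQ}\sum_{j,w}\sigma_{jw}\,\bar\chi_j(G).$$
Let $U$ be the set of unobserved types. Each type is in $U$ with probability $(1-1/(JQ))^N\ge0.9$, so Lemma 3 applies. Choose the $\chi_j$ by Lemma 2, with $u=1$ and $a_j=(JQ)^{-1}\sum_w\epsilon_{jw}$. Since $\omega\le\sqrt J$ and $JQ\le11N$, we get $D\ge c\,\omega/\sqrt{JQ}\ge c'\omega/\sqrt N$.

**The term $\rho$.** Let $J=\min\{k,\lceil\omega N/\sqrt n\rceil\}$ and $u=\sqrt{nJ}/(4N)$. We hide one sign in each of $J$ blocks by secret sharing (Shamir, 1979), with a separate secret for every possible sample size.

*Distribution.* Let $\mathbb F$ be a field whose size $Q\ge2N$ is a power of two. Fix an ordering of $\mathbb F$ and a map $\phi:\mathbb F\to\{\pm1\}$ taking each value equally often. Under the prior, $\theta_{j,r}$ is a uniformly random polynomial over $\mathbb F$ of degree at most $r$, independently for $j\in[J]$ and $0\le r\le N$.

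An observation has a uniform block $j\in[J]$ and an independent uniform site $w\in\mathbb F$. Its type is
$$v=\big(j,w,\theta_{j,0}(w),\dots,\theta_{j,N}(w)\big)\in\mathcal V:=[J]\times\mathbb F^{N+2},$$
and its response is $Y=\iota(v)$. We call $\theta_{j,r}(w)$ its $r$th share.

*Decoder.* For $v\in\mathcal V$ and $S\subset\mathcal V$, define $\delta(v,S)$ as follows. Suppose that $S$ has $r\le N$ elements with distinct sites, and that the site of $v$ is among the first $Q/2$ sites not used by $S$. Interpolate the $r$th shares of $S\cup\{v\}$ by a polynomial of degree at most $r$, and let $\delta(v,S)$ be $\phi$ of its degree-$r$ coefficient. In all other cases set $\delta(v,S)=0$.

Let $S_j$ be the set of types observed in block $j$, and let $r_j=|S_j|$. Let $\sigma_j$ be $\phi$ of the degree-$r_j$ coefficient of $\theta_{j,r_j}$. For a fresh type $v$ from block $j$, the mean of $\delta(v,S_j)$ is exactly $\sigma_j/2$.

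The observed blocks and sites are independent of the polynomials and determine every $r_j$. A polynomial of degree at most $r$ corresponds bijectively to its values at $r$ distinct sites together with its degree-$r$ coefficient. Hence, given the data, the $\sigma_j$ are fair signs, and the polynomials of different blocks remain independent.

*Base learner.* At a point in block $j$, let $S$ be the set of types from that block appearing in $I$. Predict
$$\mu_{I,F}=\Big(\sqrt{1+J/n}\ \frac{\mathbf 1_S}{\sqrt{|S|}},\ \chi_j(F)\Big)\in\mathbb R^{\mathcal V}\times\mathbb R,$$
with first component zero if $S$ is empty. We have
$$\mathbb E\max_F\|\mu_{I,F}\|_2^2\le1+(1+J/n)\min\{1,n/J\}\le3.$$
If $J\le n$, the squared norm is at most $3$ surely.

The ensemble $\mu^G_{[N]}$ predicts $(g_j,\bar\chi_j(G))$ in block $j$, where $g_j$ does not depend on $G$ and has support $S_j$. Let $N_j$ count the observations in block $j$, and put $U=\{j:N_j\le10N/J\}$. By Markov's inequality, $\mathbb P(j\in U)\ge0.9$.

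A given observation from block $j$ lies in $I$ with probability $n/N$. Conditionally on this, $I$ contains on average at most $1+nN_j/N$ observations from the block. So by Jensen's inequality, for $j\in U$ every nonzero coordinate of $g_j$ is at least
$$\frac nN\sqrt{\frac{1+J/n}{1+10n/J}}\ge\frac nN\sqrt{\frac J{10n}}\ge u.$$

*Error function.* For pairs $(g,t)$ in which every coordinate of $g$ lies in $\{0\}\cup[u,\infty)$, define
$$\mathrm{Error}\big(\iota(v),(g,t)\big)=\tfrac12\big\{u+\delta(v,\operatorname{supp}g)\,\mathrm{clip}_u(t)\big\}\in[0,u].$$
Two such pairs with different supports are at distance at least $u$. For equal supports, the values differ by at most $|t-t'|/2$. The function is therefore 1-Lipschitz on this set. McShane's formula $f(x)=\inf_{x'}\{f(x')+\|x-x'\|_2\}$ extends it to a nonnegative 1-Lipschitz function on the whole space. For $y\notin\iota(\mathcal V)$, set the error to zero.

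*Conclusion.* Let $\mathcal F$ be generated by the data and the polynomials of the blocks outside $U$. Those blocks contribute an $\mathcal F$-measurable amount $K_G$ to $\Delta_G$. Since $\bar\chi_j(\emptyset)=0$,
$$\Delta_G=K_G+\frac1{4J}\sum_{j\in U}\sigma_j\,\mathrm{clip}_u\big(\bar\chi_j(G)\big).$$
Choose the $\chi_j$ by Lemma 2 with $a_j=\epsilon_j/(4J)$. Then Lemma 3 applies with $D\ge c\min\{1,u,\omega/\sqrt J\}$.

Our choice of $J$ gives $u\ge\rho/4$. Since $J\le1+\omega N/\sqrt n$, it also gives $\omega/\sqrt J\ge\rho/\sqrt2$. Finally, $\rho\le1$ because $\kappa\le N$. Hence $D\ge c\rho$. ∎

### A.3 Proof of Theorem 2

The next lemma iterates the stability argument of Soloff et al. (2024). It is deterministic, so it can be applied to a group chosen from the data.

**Lemma 4.** *Let $A\subset[N]$, and let vectors $v_I$ be indexed by its $n$-subsets. Write $v_{A'}$ for their average over $I\subset A'$. If $A'$ is obtained from $A$ by deleting $b$ random elements and $|A'|\ge3N/4$, then*
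$$\mathbb E\|v_{A'}-v_A\|_2^2\le\frac{6nb}{N^2}\,\mathbb E_{I\subset A}\|v_I\|_2^2.$$

*Proof.* Put $a=|A|$, $p=n/a$ and $\zeta_i=\mathbb I(i\in I)-p$. Then $v_{A\setminus\{i\}}-v_A=-\mathbb E_I[\zeta_iv_I]/(1-p)$. The covariance matrix of $(\zeta_i)$ has largest eigenvalue $p(1-p)a/(a-1)$. Therefore
$$\frac1a\sum_{i\in A}\|v_{A\setminus\{i\}}-v_A\|_2^2\le\frac{n}{(a-n)(a-1)}\,\mathbb E_I\|v_I\|_2^2.$$
Now delete the elements one at a time. At each step the coefficient on the right is at most $6n/N^2$. The successive averages of $v_I$ form a martingale, as do those of $\|v_I\|_2^2$. Summing the orthogonal increments proves the claim. ∎

Let $\hat G$ attain the maximum in $\mathcal E(\bar\Delta)$, and let $\hat s=\pm1$ be the sign of the error there. Both depend only on the data. Independently, draw a uniform ordering $i_1,\dots,i_N$ of $[N]$. Put
$$A_b=[N]\setminus\{i_1,\dots,i_b\},\qquad h_b=h^{\hat G}_{A_b},\qquad P_b=P_{A_b^c},\qquad \eta_b=LB\sqrt{nb}/N.$$
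For $1\le b\le N/4$, we claim that
$$\mathbb E\big[(h_b-h_1)(Z_{i_1})^2\big]\le24\eta_b^2,\qquad \mathbb E\,P(h_b-h_0)^2\le24\eta_b^2.\tag{3}$$
For the first bound, condition on the data and $i_1$. Apply Lemma 4 on $A_1$, once with $v_I=\mu_I^{\hat G}(X_{i_1})$ and once with $v_I=\mu_I^\emptyset(X_{i_1})$. Both norms are at most $\max_F\|\mu_{I,F}(X_{i_1})\|_2$, and $i_1\notin I$, so Assumptions 1–2 give the bound. The second follows in the same way on $A_0$, with a fresh point.

Define $e_b=\mathbb E[\hat s\{h_b(Z_{i_1})-Ph_b\}]$. We have $\mathbb E\,\mathcal E(\bar\Delta)=\mathbb E[\hat s\{h_1(Z_{i_1})-Ph_0\}]$. Given the data and $A_b$, the index $i_1$ is uniform on $A_b^c$. Thus (3) and Proposition 1 yield
$$\mathbb E\,\mathcal E(\bar\Delta)\le e_b+C\eta_b,\qquad e_b=\mathbb E[\hat s(P_b-P)h_b]\le CLB\bar\omega/\sqrt b.\tag{4}$$
We treat the three entries of the minimum in reverse order.

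**The third entry.** By (2), the expected maxima of $|\bar\Delta_G|$ and of $|\Delta_G|$ are each at most $2LB\min\{1,\kappa\}\le2LB\omega$.

**The second entry.** Put $b^*=\bar\omega N/\sqrt n$. If $b^*\ge1$, take $b=\lfloor\min\{b^*,N/4\}\rfloor$ in (4). If $b^*<1$, then $\omega\le(\bar\omega\sqrt n/N)^{1/2}$, and the previous bound suffices.

**The first entry.** We compare dyadic values of $b$, in the spirit of Bousquet et al. (2020). For $2b\le N/4$, let $g^G=h^G_{A_b}-h^G_{A_{2b}}$. Given the data, $A_b$ and $A_{2b}$, the index $i_1$ is again uniform on $A_b^c$. Together with (3), this gives
$$e_b-e_{2b}=\mathbb E[\hat s(P_b-P)g^{\hat G}],\qquad \mathbb E(P_b+P)(g^{\hat G})^2\le C\eta_b^2.$$

Condition on the ordering and the observations in $A_b$. Each $g^G$ is then fixed, and the other $b$ observations are i.i.d. The elementary inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives the self-normalized bound (cf. Bercu and Touati, 2008)
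$$\mathbb E\exp\Big\{\pm\lambda b(P_b-P)g^G-\tfrac12\lambda^2b(P_b+P)(g^G)^2\Big\}\le1,\qquad\lambda>0.$$
Sum over both signs and over the family $\mathcal G$ of all groups, and apply Jensen's inequality. This yields
$$e_b-e_{2b}\le\inf_{\lambda>0}\Big\{\frac{\log(2|\mathcal G|)}{\lambda b}+C\lambda\eta_b^2\Big\}\le C'LB\frac{\sqrt{n\log(2|\mathcal G|)}}N.$$

Telescope from $b=1$ to the largest power of two not exceeding $N/4$, and use (4) at both ends. There are at most $\log_2N$ steps, and $\log|\mathcal G|\le k\log(eM/k)$. ∎

### A.4 Proof of Theorem 3

Let $q_G'(F,F')=\mathbb I((F\cup F')\cap G=\emptyset)/p_G^2-1$. This satisfies the constraints of Lemma 1 under $\pi\otimes\pi$. Put
$$g^G_{I,I'}(z)=\mathbb E_{\pi\otimes\pi}\big[q_G'(F,F')\,\Phi(y,\mu_{I,F}(x),\mu_{I',F'}(x))\big].$$
Because $\Phi$ is affine in each prediction, $h_A^G$ is the average of $g^G_{I,I'}$ over $I,I'\subset A$.

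Draw $I,I'$ independently and uniformly, and let $O=[N]\setminus(I\cup I')$. Its size has mean $\bar o=N(1-n/N)^2\ge N/4$ and variance at most $n$. Then
$$\bar\Delta_G-\Delta_G=\mathbb E_{I,I'}\Big[\frac1{\bar o}\sum_{i\in O}\big\{g^G_{I,I'}(Z_i)-Pg^G_{I,I'}\big\}+\Big(\frac{|O|}{\bar o}-1\Big)Pg^G_{I,I'}\Big].$$
Move the absolute value and the maximum over $G$ inside the average. The observations in $O$ are independent of those in $I\cup I'$. Symmetrization and Lemma 1 therefore bound the first term in expectation by $CB_\Phi\bar\omega\sqrt N/\bar o$. The second is at most $4\min\{1,\kappa\}B_\Phi\sqrt n/\bar o$ in expectation. ∎

### A.5 Proof of Theorem 4

Use the notation $w_\xi$ and $G_\tau$ from Lemma 2. In cell $j$, let feature $l$ equal $j\,w_{\xi_j}(l)$. Draw $\xi_1,\dots,\xi_J$ uniformly and independently. It suffices to prove the result with this extra randomness, since some fixed table then does at least as well.

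Let $S_j=\sum_{i:j_i=j}Y_i$, $u=\sqrt{nJ}/N$ and $u'=uN/(N-1)$. By (1), the full ensemble predicts $1+uS_j$ in cell $j$. Its leave-one-out prediction for observation $i$ in that cell is $1+u'(S_j-Y_i)$. Deleting $G_\tau$ adds $t_j=a\langle\xi_j,\tau\rangle/k$ to both.

**Shifting chosen cells.** Let $s$ be a deterministic odd integer, and let $T$ be a set of $s$ cells chosen using only $(j_i,Y_i)_{i\le N}$. Put
$$a=\min\{1,u/(2\beta_s)\},\qquad t=a\beta_s=\min\{\beta_s,u/2\},\qquad \tau_l=\operatorname{sign}\sum_{j\in T}\xi_{jl}.$$
Given $(j_i,Y_i)_{i\le N}$, the shift $t_j$ has mean $t\,\mathbb I(j\in T)$ and variance at most $1/k\le1/N$. By the Lipschitz property, replacing every $t_j$ by its mean changes $\Delta_{G_\tau}-\bar\Delta_{G_\tau}$ by $O_p(N^{-1/2})$. This is negligible because $n\to\infty$. We may therefore compute as though the cells in $T$ were shifted by $t$ and the others not at all.

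**Counting cells.** Suppose temporarily that the sample size is Poisson with mean $N$. Then the $S_j$ are independent, and each is a difference of two independent Poisson variables with mean $\ell/2$, where $\ell=N/J\ge1$. By Chebyshev's inequality, such a variable places mass at least $3/4$ on $O(\sqrt\ell)$ integers. Cauchy–Schwarz then gives $\mathbb P(S_j=0)\ge c/\sqrt\ell$. The characteristic function of $S_j$ gives
$$\mathbb P(S_j\in4\mathbb Z)=\tfrac14(1+2e^{-\ell}+e^{-2\ell})\ge\tfrac14.$$
In each case below, the relevant number of cells is binomial with mean at least $cN^{2/5}$. It falls below half its mean with probability at most $\exp(-c'N^{2/5})$. Conditioning on the sample size being $N$ multiplies this probability by $O(\sqrt N)$, so it still tends to zero.

**Part (a).** Take $J=\lceil Nn^{-2/5}\rceil$. With probability tending to one, we can choose $T$ to consist of $s\asymp J/\sqrt\ell\asymp Nn^{-3/5}$ cells with $S_j=0$. (Such ties also drive the majority-vote example of Nachum et al., 2025.) Both $u$ and $\beta_s$ are of order $n^{3/10}/\sqrt N$, and hence so is $t$.

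In a chosen cell, the prediction moves from $1$ to $1+t$. This raises the true risk there by $t$ for the absolute error and by $t/2$ for the hinge loss.

The leave-one-out prediction moves from $1-u'Y_i$ to $1-u'Y_i+t$. Since $t\le u'$, the score is $-t$ if $Y_i=1$ and $+t$ if $Y_i=-1$, under either error. These scores sum to zero because $S_j=0$. The discrepancy is therefore at least
$$\frac{st}{2J}\asymp n^{-1/5}\cdot\frac{n^{3/10}}{\sqrt N}=\frac{n^{1/10}}{\sqrt N}.$$

**Part (b).** Take $J=\lceil N/\sqrt n\rceil$. Let $\mathrm{Error}(1,v)=\operatorname{dist}(v-1,4u\mathbb Z)$, and let the error be zero for all other $y$. At most three cells have $|S_j|>N/4$. So with probability tending to one, we can choose $s\asymp J$ cells with $S_j\in4\mathbb Z$ and $|S_j|\le N/4$. Now $t\asymp n^{1/4}/\sqrt N$.

In a chosen cell, the true risk rises by $t/2$. If $Y_i=1$, the leave-one-out prediction lies in $1+uS_j+[-3u/2,-u/2]$, so adding $t\le u/2$ lowers its error. All scores are thus nonpositive, and the discrepancy is at least $st/(2J)\asymp n^{1/4}/\sqrt N$. ∎
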